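# Instrument Strength Sets the Regret Exponent in Confounded Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables have been proposed as a way to make bandits with confounded contexts as easy as unconfounded ones. We show that this fails when different arms carry different confounders, and we determine what is achievable instead. Consider two arms with affine rewards of distinct slopes, and a context that is jointly Gaussian with the instrument, with correlation $\rho$. The optimal regret is $T^{(1-\rho^2)/2+o(1)}$. With three arms it can be $T^{2/(3+\rho^2)+o(1)}$, so $\sqrt T$ regret is impossible for every $\rho<1$. These rates follow from a general theorem. For every bounded kernel and every joint law of context and instrument, one variational quantity gives the minimax regret, up to the effective dimension and logarithmic factors. In identified finite-dimensional models it gives the optimal regret at every reward function. A single epoch algorithm attains these bounds while learning a parametric first stage from the data.

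## 1 Introduction

In a contextual bandit, a learner repeatedly observes a *context*, chooses an *action* and sees a noisy *reward*. Its *regret* is the loss relative to the best action for each context. When the noise is unrelated to the context, regret grows like $\sqrt T$ in finite-dimensional models [24], and like $\log T$ in regular two-armed linear models [23].

Gong and Zhang [1] let the noise be a latent confounder of context and reward. They asked whether an instrumental variable (IV) restores the unconfounded regret, and their simulations raise the further question of how regret depends on the strength of the instrument. In their model the same noise is added to every arm. It cancels when arms are compared, so $\sqrt T$ regret is possible with no instrument [2, 3].

The instrument becomes necessary when the confounder depends on the arm. Suppose that a firm promotes one of $K$ products and measures the sales of that product only. It sees the lift caused by the promotion plus a product-specific demand shock. The shock accrues with or without the promotion, and it is correlated with the context.

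The learner now faces a conflict. Low regret requires choosing the arm according to the context. But the context is related to the shock, so this choice destroys the validity of the instrument among the rounds in which a given arm is played. We determine the cost of resolving this conflict.

**Contributions.** First, we find the regret exponent of linear Gaussian models with any number of arms and any dimension (Theorem 5.2). The strength of the instrument enters the exponent of $T$, not only the constant. The lower bounds hold even when the instrument is fully independent of the confounders and the first stage is known.

Second, we characterize the regret for general kernels, first stages and patterns of shared confounders, including the pattern in [1] (Theorems 4.1 and 4.2). No completeness or margin condition is needed. With a known first stage, the bounds match up to a factor $\tilde d\log^2T$ and an additive term $\tilde d^2\log^2T$, where $\tilde d$ is the effective dimension.

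Both bounds rest on a balancing lemma (Lemma 3.2). It shows that $O(\tilde d)$ extra pulls, placed according to the instrument, turn any sampling policy into one whose IV estimating function is uniformly bounded.

### 1.1 Related Works

*Unobserved Confounders.* Greenewald et al. [2] and Krishnamurthy et al. [3] remove an arm-independent confounder by centering the action. We use their device among arms that share a confounder.

*Instrumental Variable in Bandits.* Our starting point is [1], although we use none of its results. Li et al. [4] point out the selection bias caused by adaptive actions and obtain logarithmic-type regret with an error common to the arms. Zhang et al. [5] obtain $\tilde O(\sqrt T)$ regret when the learner and the benchmark both choose arms from the instruments alone. Della Vecchia and Basu [6] obtain $\tilde O(\sqrt T)$ regret when the IV model holds for the played arms. We assume that the instrument is valid before selection, and we compete with the best function of the context. Kallus [7] treats the different problem in which the action is the instrument. Guo et al. [8] prove a $\tilde O(T^{2/3})$ upper bound for mismeasured contexts by inverse propensity weighting. We know of no earlier result in which the regret exponent is determined by the strength of an instrument.

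*Sample Selection.* Using extreme values of an instrument, at which selection is almost certain, is known as identification at infinity [9, 10]. The resulting estimation rates depend on tail behavior [11, 12]. In that literature the selection rule is given, whereas our learner designs it and pays for it. Our estimating function combines optimal instruments [13] with inverse probability weights [14].

*Complexity of Bandit Problems.* Our variational quantity is modeled on the constrained decision-estimation coefficient [16]. Related theories cover instance optimality [17] and linear partial monitoring [18]. The additional difficulty here is that the confounding bias is an arbitrary function of context and instrument, which cannot be learned at any uniform rate. The analysis of epochs follows the self-bounding arguments of [19, 20], and the balancing lemma is in the spirit of Kiefer and Wolfowitz [21].

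**Overview.** Section 2 defines the model. Section 3 constructs the estimator and the algorithm. Section 4 states the general bounds, and Section 5 evaluates them. The proofs are in the appendices.

**Notations.** We write $\|h\|_A^2=\langle h,Ah\rangle$ and $v^{\otimes2}=v\otimes v$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in Section 5 and Appendix D, where they may depend on the model. Throughout, $T\ge2$.

## 2 Problem Formulation

### 2.1 Contextual Bandit With Latent Confounders

The $K$ arms are divided into $J$ known groups, and $j(a)$ denotes the group of arm $a$. At each round the environment draws an independent copy $(c_t,z_t,e_t)$ of $(C,Z,E)$. The context $C$ and the instrument $Z$ take values in standard Borel spaces, and $E\in\mathbb R^J$. The learner sees $(c_t,z_t)$, chooses $a_t$ and observes
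$$y_t=f(c_t,a_t)+e_{t,j(a_t)}.$$
The case $J=1$ is the model of [1]. When $J=K$, each arm has its own confounder. As in [1], regret is measured by the structural function:
$$Reg(T)=\sum_{t=1}^T\mathbb E\,\Delta_{a_t}(c_t),\qquad \Delta_a(c)=\max_bf(c,b)-f(c,a).$$

**Assumption 2.1 (Realizability).** We have $f(c,a)=\langle\theta,\phi_a(c)\rangle$, where $\phi$ is the measurable feature map of a separable reproducing kernel Hilbert space $\mathcal H$. Moreover, $\|\phi_a(c)\|\le1$ and $\|\theta\|\le S$ for a known $S\ge1$.

The *effective dimension* is
$$\tilde d=\max\Big\{1,\ \sup_\Sigma\operatorname{tr}\big[T\Sigma(\mathrm{Id}+T\Sigma)^{-1}\big]\Big\},$$
where $\Sigma$ ranges over the second-moment operators of $\phi_a(c)$ under all laws of $(c,a)$. It is at most $\dim\mathcal H$. It is polylogarithmic in $T$ for the Gaussian kernel on a bounded set.

### 2.2 Instrumental Variables

**Assumption 2.2 (Instrument).** For every $j$, $\mathbb E[E_j\mid Z]=0$ and $\mathbb E[E_j^2\mid C,Z]\le4$.

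We call the law $P$ of $(C,Z)$ the *first stage*. An *instance* consists of a first stage, a parameter and a conditional law of $E$ satisfying Assumption 2.2.

**Assumption 2.3 (First stage).** The learner has an estimator which, from any number $t$ of samples of $P$, returns a law $Q$ such that $H^2(P,Q)\le N/t$ with probability at least $1-T^{-2}$.

We may take $N=0$ if $P$ is known. For an unknown Gaussian law of fixed dimension, the sample mean and covariance give $N$ of order $\log T$.

**Remark 2.1.** As in the causal graph of [1], the law of $C$ given $(Z,E)$ is unrestricted. In particular, we do not assume that $Z$ is *jointly* independent of $E$ and a first-stage residual. That stronger assumption permits control function methods [15], and our lower bounds do not apply under it.

## 3 Methods

A *policy* $p$ assigns probabilities $p_a(c,z)$ to the arms. A *design* is a policy whose probabilities are bounded away from zero. Define
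$$V(\theta)=\mathbb E\max_a\langle\theta,\phi_a\rangle,\qquad r_\theta(p)=V(\theta)-\mathbb E\sum_ap_a\langle\theta,\phi_a\rangle,$$
$$\Gamma_\theta(h)=V(\theta+h)+V(\theta-h)-2V(\theta).$$
Thus $r_\theta(p)$ is the regret per round. The function $\Gamma_\theta$ is convex and even, and it is the mean of a variable with values in $[0,2\|h\|]$. It measures the loss from confusing $\theta+h$ with $\theta-h$, because every policy satisfies
$$r_{\theta+h}(p)+r_{\theta-h}(p)=\Gamma_\theta(h)+2r_\theta(p).\tag{1}$$

A superscript $Q$ means that a quantity is computed under the law $Q$ in place of $P$. For each law we fix a version of the conditional law of $C$ given $Z=z$, defined for all $z$.

### 3.1 Dual Formulation

For a design $p$ and a group $j$, let
$$\pi_j=\sum_{a:j(a)=j}p_a,\qquad \bar\phi_j=\frac1{\pi_j}\sum_{a:j(a)=j}p_a\phi_a,$$
$$\mu_j(z)=\mathbb E[\bar\phi_j\mid z],\qquad w_j(z)=\frac1{\mathbb E[1/\pi_j\mid z]}.$$
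Writing $j=j(a)$, we define the *dual function* and the *information operator* by
$$g_a=\phi_a-\bar\phi_j+\frac{w_j}{\pi_j}\mu_j,\qquad \mathcal I(p)=\mathbb E\sum_ap_a\,g_a^{\otimes2}.$$
These definitions and the next proposition also apply to weights $p_a$ that are bounded above and away from zero but do not sum to one.

**Proposition 3.1.**

1. $\sum_{a:j(a)=j}p_ag_a=w_j\mu_j$, which is a function of $z$ alone.
2. $\mathcal I(p)\theta=\mathbb E\sum_ap_ag_a\langle\theta,\phi_a\rangle$ for every $\theta$.
3. $\mathcal I(p)=\mathbb E\sum_ap_a(\phi_a-\bar\phi_{j(a)})^{\otimes2}+\sum_j\mathbb E\,w_j\mu_j^{\otimes2}$.
4. $\|h\|^2_{\mathcal I(p)}=\min_b\mathbb E\sum_ap_a(\langle h,\phi_a\rangle+b_{j(a)})^2$, where the minimum is over bounded functions $b_j(c,z)$ with $\mathbb E[b_j\mid Z]=0$. It is attained at $b_{j(a)}=\langle h,g_a-\phi_a\rangle$.

In particular, $\mathcal I(p)\preceq\mathbb E\sum_ap_a\phi_a^{\otimes2}$, and $p\ge kp'$ implies $\mathcal I(p)\succeq k\,\mathcal I(p')$.

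By part 4, $\mathcal I(p)$ measures the part of a parameter change that no confounder can hide. In part 3, the first term is the information from randomizing within groups, and the second is the information from the instrument. Its weight $w_j$ is the *harmonic* mean of the propensity. A value $z$ is therefore useless for a group that is ignored on a noticeable part of the contexts that accompany $z$.

Let $A_n(p)=\mathrm{Id}+n\mathcal I(p)$. We call a design *$n$-balanced* if $\|g_a(c,z)\|_{A_n(p)^{-1}}\le9$ for all $a,c,z$.

**Lemma 3.2 (Balancing).** Fix any first stage and $0<n\le T$. For every design $p$ there is an $n$-balanced design $\tilde p\ge p/2$ such that
$$r_\vartheta(\tilde p)\le r_\vartheta(p)+\|\vartheta\|\tilde d/n\qquad\text{for all }\vartheta\in\mathcal H.$$

**Concentration Inequality.** Suppose that $p$ is played for $\ell$ rounds and that $Q$ estimates $P$. Put $A=A_n^Q(p)$ and $M=\lceil16\log T\rceil$. If $\ell<M$, let $\hat\theta=0$. Otherwise, average the vectors
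$$\zeta_t=nA^{-1}g^Q_{a_t}(c_t,z_t)\,y_t$$
over $M$ disjoint blocks of size $\lfloor\ell/M\rfloor$. Around each block mean, take the smallest $A$-ball that contains more than half of the block means. Let $\hat\theta$ be the center of the smallest of these balls. This is the median-of-means rule of [22].

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. Suppose that $n\le T$, $nH^2(P,Q)\le1$, $\ell\ge2Mn\tilde d$, and $p$ is $n$-balanced under $Q$. Then $\|\hat\theta-\theta\|_A\le300S$ with probability at least $1-T^{-2}$.

### 3.2 The Design of Bandit Algorithms

In each epoch the algorithm weighs the cost of a design against the loss from the uncertainty that it will leave. We have not optimized the constants.

> **Algorithm 1 (Balanced instrumental designs).**
>
> Set $L=2M\tilde d+2N$, $\Lambda=48000S$ and $\hat\theta_1=0$. Let $Q_1$ be any law.
>
> For epochs $m=1,2,\dots$, put $n_m=2^m/L$ and do the following.
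>
> 1. Among the designs that are $n_m$-balanced under $Q_m$, choose $p_m$ to minimize, within $1/n_m$,
> $$\Phi_m(p)=r^{Q_m}_{\hat\theta_m}(p)+\sup\Big\{\Gamma^{Q_m}_{\hat\theta_m}(h):\ \|h\|_{A^{Q_m}_{n_m}(p)}\le\Lambda\Big\}.$$
> 2. Sample the actions from $p_m$ for $2^m$ rounds.
> 3. From these rounds, compute $\hat\theta_{m+1}$ as above with $(n,Q,p)=(n_m,Q_m,p_m)$. Compute $Q_{m+1}$ by Assumption 2.3.

Step 1 is feasible by Lemma 3.2. As usual, we take the selections to be measurable.

## 4 Regret Analysis

For real $n>0$ and a radius $\omega\in(0,\infty]$, let
$$\mathcal E_n(p;\omega)=\{h:\ n\|h\|^2_{\mathcal I(p)}\le1,\ \|h\|\le\omega\}.$$
These are the perturbations that $n$ rounds of $p$ cannot detect. Taking the infimum over designs, define
$$D_n(\theta;\omega)=\inf_p\Big\{r_\theta(p)+\sup_{h\in\mathcal E_n(p;\omega)}\Gamma_\theta(h)\Big\},\qquad \mathcal R_T(\theta;\omega)=\sup_{0<n\le T}nD_n(\theta;\omega).$$
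Neither quantity depends on the law of the confounders.

**Regret Upper Bound.**

**Theorem 4.1.** Under Assumptions 2.1–2.3, Algorithm 1 satisfies
$$Reg(T)=O\Big(S^2(\tilde d\log T+N)\log T\,\big[\mathcal R_T(\theta;10^5S)+\tilde d\,\big]\Big).$$

**Regret Lower Bound.**

**Theorem 4.2.** Fix $P$, a parameter with $\|\theta\|\le S$, and $0<\omega\le1/20$. Consider any algorithm, which may know $P$ and $\theta$. Let $W$ be the supremum of its regret over the instances with first stage $P$ and parameter within distance $\omega$ of $\theta$.

1. We have $W\ge\Omega(\mathcal R_T(\theta;\omega))-S\tilde d$.
2. If $\omega\le\min\{T^{-1/4},1/(40J)\}$, then $W\ge\Omega(J^{-2}\mathcal R_T(\theta;\omega))-S\tilde d$, even when the supremum is restricted to instances in which $E$ is independent of $Z$.

The two theorems use different radii. The next result removes this difference, globally for every kernel and locally under identification.

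**Corollary 4.3.**

1. For any known $P$, let $\mathcal M_T$ be the minimax regret over the instances with $\|\theta\|\le1$. Let $\mathcal R_T^*=\sup_{\|\theta\|\le1/2}\mathcal R_T(\theta;1/20)$. Then
$$\Omega(\mathcal R_T^*)-\tilde d\ \le\ \mathcal M_T\ \le\ O\big(\tilde d\log^2T\,(\mathcal R_T^*+\tilde d)\big).$$
2. Suppose that the uniform design satisfies $\mathcal I(\mathrm{unif})\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$. Then, for $\|\theta\|\le S$ and $\omega\le1$,
$$\mathcal R_T(\theta;\infty)\le2\mathcal R_T(\theta;\omega)+\frac{7S}{\lambda\omega^2}.$$

Under the condition of part 2, Algorithm 1 is therefore near-optimal at every $\theta$ simultaneously, even against a learner who is told $P$ and a small ball that contains the parameter.

## 5 Explicit Rates

Let $J=K$ and $\delta>0$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\Delta_a\ge\delta\mid z)^2\le\mathbb E[p_a\mathbf 1\{\Delta_a\ge\delta\}\mid z]\;\mathbb E[1/p_a\mid z].$$
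Hence
$$w_a(z)\le\frac{\mathbb E[p_a\Delta_a\mid z]}{\delta\,\mathbb P(\Delta_a\ge\delta\mid z)^2}.\tag{2}$$
Information about an arm thus has to be paid for in regret, except at instrument values that make the arm almost certainly optimal.

**Proposition 5.1.**

1. If $J=1$, then $\mathcal R_T(\theta;\infty)\le5\sqrt{KT}$, whatever the instrument.
2. Let $\mathcal I(\mathrm{unif})\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$, and let $\sigma\in[1,2]$. If $\Gamma_\theta(h)=O(\|h\|^\sigma)$, which always holds for $\sigma=1$, then $\mathcal R_T(\theta;\infty)=O(T^{2/(2+\sigma)})$.
3. Let $J=K$ and $\sigma\in[1,2]$. Let $h$ be a unit vector with $\Gamma_\theta(th)=\Omega(t^\sigma)$ as $t\downarrow0$. Suppose that, for some $\delta>0$, every arm with $\langle h,\phi_a\rangle\not\equiv0$ satisfies $\mathbb P(\Delta_a\ge\delta\mid Z)\ge\delta$ almost surely. Then $\mathcal R_T(\theta;T^{-1/4})=\Omega(T^{2/(2+\sigma)})$.

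Part 1 agrees with [2, 3]. Parts 2 and 3 cover instruments that never settle the best arm. The rate is then $\sqrt T$ where $V$ has quadratic curvature, and $T^{2/3}$ where $V$ has a kink.

**Gaussian first stages.** Let $J=K$, $Z\sim\mathcal N(0,\mathrm{Id})$ and $C=\Pi Z+U$. Here $\Pi$ has full row rank, and $U\sim\mathcal N(0,\Sigma_U)$ is independent of $Z$, with $\Sigma_U\succ0$. Let $f(c,a)=\alpha_a+\beta_a^\top c$ and $\theta=(\alpha_a,\beta_a)_{a\le K}$.

Call an arm *active* if it is optimal on a nonempty open set. Assume that every other arm is optimal nowhere, and that the slopes $\beta_a$ are not all equal. For an active arm define
$$\sqrt{\kappa_a}=\max_{\|u\|\le1}\ \min_{b:\beta_b\ne\beta_a}\frac{(\beta_a-\beta_b)^\top\Pi u}{\|\beta_a-\beta_b\|_{\Sigma_U}}.$$
This is the speed at which the instrument can push the context into the region where $a$ is best. Call an active arm *tied* if another arm has the same coefficients. Set
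$$(\sigma_a,\gamma_a)=\begin{cases}\Big(2,\ \dfrac1{2+2\kappa_a}\Big)&\text{if $a$ is not tied,}\\[3mm]\Big(1,\ \dfrac{2+2\kappa_a}{3+4\kappa_a}\Big)&\text{if $a$ is tied.}\end{cases}$$
Let $\gamma=\max_a\gamma_a$ and $\sigma=\min_a\sigma_a$, both taken over the active arms.

**Theorem 5.2.** Let $\mathcal N_T$ be the set of instances with this first stage and with parameter within $T^{-(1-\gamma)/\sigma}$ of $\theta$.

1. Algorithm 1, run on truncated features without knowledge of $\theta$, $\Pi$ or $\Sigma_U$, has regret at most $T^{\gamma+o(1)}$, uniformly on $\mathcal N_T$.
2. Every algorithm has regret at least $T^{\gamma-o(1)}$ on some member of $\mathcal N_T$ in which $E$ is independent of $Z$.

**Corollary 5.3.** Let $C$ and $Z$ be jointly Gaussian standard scalars with correlation $\rho\in(0,1)$, and let $J=K$.

1. For $K=2$, the minimax regret over $\{\|\theta\|\le3,\ |\beta_1-\beta_2|\ge1\}$ is $T^{(1-\rho^2)/2+o(1)}$.
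2. For the three reward functions $(c,\,c,\,-c)$, the exponent is $\gamma=2/(3+\rho^2)>1/2$.
3. For the four reward functions $(0,\,0,\,c-1,\,-c-1)$, it is $\gamma=2/3$ for every $\rho$.

The design behind part 1 is easy to describe if we ignore factors $T^{o(1)}$. It explores only when $|z|$ is near $\sqrt{(1-\rho^2)\log T}$, which happens in $T^{(1+\rho^2)/2}$ rounds. In a fraction $T^{-\rho^2/2}$ of these rounds, the context contradicts the arm suggested by $z$. The design then plays that arm anyway, with probability $T^{-\rho^2/2}$. This keeps the harmonic mean of the propensity of order one. Both the exploration and the remaining estimation error cost $T^{(1-\rho^2)/2}$.

## 6 Future Directions

First, our guarantees are statistical. Step 1 of Algorithm 1 optimizes over a function space, and we give no bound on its running time. Second, $\tilde d$ is polynomial in $T$ for Matérn kernels, and so is $N$ for typical nonparametric first stages. The bounds remain valid in these cases but need not match. Finally, it would be useful to know which restrictions between Assumption 2.2 and the control function model bring back logarithmic regret.

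## Appendix A. Dual Method

**Proof of Proposition 3.1.** Within a group, $\sum_ap_a(\phi_a-\bar\phi_j)=0$. This gives part 1. It also removes the cross terms in $\sum_ap_ag_a^{\otimes2}$, so part 3 follows from $\mathbb E[w_j^2/\pi_j\mid z]=w_j$.

Let $b$ be feasible in part 4. By part 1,
$$\mathbb E\sum_ap_ag_ab_{j(a)}=\sum_j\mathbb E\,w_j\mu_jb_j=0.\tag{3}$$
The vector $g_a-\phi_a=w_j\mu_j/\pi_j-\bar\phi_j$ is bounded, depends on $a$ only through its group, and has conditional mean zero given $z$. Hence $\langle h,g_a-\phi_a\rangle$ is feasible for every $h$. Taking $h=\theta$ in (3) gives part 2.

Finally, every function $\langle h,\phi_a\rangle+b_{j(a)}$ equals $\langle h,g_a\rangle$ plus a feasible term. The two are orthogonal by (3), which proves part 4. $\square$

**Proof of Lemma 3.2.** We put a floor, depending on $z$, under each group propensity. The floors are chosen by a fixed point argument.

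*Step 1: the floors.* For a positive semidefinite operator $X$, put
$$A=\mathrm{Id}+nX,\qquad \nu_j(z)=\tfrac12\|\mu_j(z)\|_{A^{-1}}\in[0,\tfrac12].$$
The map $\tau\mapsto\mathbb E[\min(1,\tau/\pi_j)\mid z]$ is continuous, vanishes at $0$, equals $1$ at $1$, and increases strictly until it reaches $1$. It therefore takes the value $\nu_j(z)$ at a unique point $\tau_j(z)\in[0,1]$. This point is measurable in $z$ and continuous in $X$.

Define $\pi_j'=\max(\pi_j,\tau_j)$ and the weights $p_a'=p_a\pi_{j(a)}'/\pi_{j(a)}\le1$. They have the same $\bar\phi_j$ and $\mu_j$ as $p$. Write $w_j'$ for their harmonic means. Since $\min(1,\tau_j/\pi_j)=\tau_j/\pi_j'$,
$$\tau_j=\nu_jw_j'.\tag{4}$$
By Jensen's inequality, $w_j'\le\mathbb E[\pi_j\mid z]+\tau_j$. Together with (4) and $\nu_j\le1/2$, this gives $\tau_j\le\mathbb E[\pi_j\mid z]$. Consequently $1\le\sum_ap_a'\le2$.

*Step 2: the fixed point.* The operator $\bar\Sigma=\mathbb E\sum_a\phi_a^{\otimes2}$ is trace class. The closed convex set $\{0\preceq X\preceq\bar\Sigma\}$ is compact in operator norm, since its members are uniformly approximated by their compressions to the leading eigenspaces of $\bar\Sigma$.

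The map $X\mapsto\mathcal I(p')$ sends this set into itself. It is continuous by Proposition 3.1(3) and dominated convergence. Schauder's theorem gives an $X$ with $X=\mathcal I(p')$. Fix this $X$ and define $\tilde p=p'/\sum_ap_a'$. Then $p/2\le p'/2\le\tilde p\le p'$.

*Step 3: balance.* By (4),
$$\|(w_j'/\pi_j')\mu_j\|_{A^{-1}}=2\tau_j/\pi_j'\le2.$$
Passing from $p'$ to $\tilde p$ preserves $\bar\phi_j$ and $\mu_j$, and at most doubles the ratio $w_j/\pi_j$. Since $A\succeq\mathrm{Id}$, the dual function of $\tilde p$ has $A^{-1}$-norm at most $2+4=6$. Moreover $A_n(\tilde p)\succeq A/2$. As $6\sqrt2<9$, the design $\tilde p$ is $n$-balanced.

*Step 4: cost.* The definition of $\tau_j$ gives $\mathbb P(\pi_j<\tau_j\mid z)\le\nu_j$. By (4) and Proposition 3.1(3),
$$\mathbb E\sum_a(p_a'-p_a)\le\sum_j\mathbb E\,\tau_j\nu_j=\frac14\sum_j\mathbb E\,w_j'\|\mu_j\|_{A^{-1}}^2\le\frac14\operatorname{tr}(A^{-1}X)\le\frac{\tilde d}{2n}.$$
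The last inequality uses $X\preceq2\,\mathbb E\sum_a\tilde p_a\phi_a^{\otimes2}$ and $n\le T$. The gaps under $\vartheta$ lie in $[0,2\|\vartheta\|]$, and $\tilde p\le p'$. The bound on $r_\vartheta(\tilde p)$ follows. $\square$

## Appendix B. Concentration Inequalities

### B.1 Perturbation lemmas

Write $H=H(P,Q)$. The Cauchy–Schwarz and triangle inequalities, applied to square roots of densities, give
$$|\mathbb E_PF-\mathbb E_QF|\le H\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big),\qquad \|F\|_{L^2(P)}\le\|F\|_{L^2(Q)}+H\sup|F|.\tag{5}$$
For $F\ge0$, the second inequality applied to $\sqrt F$ yields
$$\mathbb E_PF\le2\,\mathbb E_QF+2H^2\sup F.\tag{6}$$
The roles of $P$ and $Q$ may be exchanged.

**Lemma B.1.** Let $p$ be a design. If $\|h\|\le B$ and $|\langle h,g_a^Q\rangle|\le B$ everywhere, then
$$\|h\|_{\mathcal I(p)}\le\|h\|_{\mathcal I^Q(p)}+9BH.$$

*Proof.* Let $H_z$ be the Hellinger distance between the conditional laws of $P$ and $Q$ given $z$. Let $Q'$ have the $Z$-marginal of $P$ and the conditional laws of $Q$. Then $H(Q,Q')\le H$, so $\mathbb E_PH_Z^2=H^2(P,Q')\le4H^2$.

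Put $s_a=\langle h,g_a^Q\rangle$ and $b_{j(a)}=s_a-\langle h,\phi_a\rangle$. We have $|b_j|\le2B$ and $\mathbb E_Q[b_j\mid z]=0$. By (5), $|\mathbb E_P[b_j\mid z]|\le4BH_z$. Using $b_j-\mathbb E_P[b_j\mid Z]$ in Proposition 3.1(4), we obtain
$$\|h\|_{\mathcal I(p)}\le\Big(\mathbb E_P\sum_ap_as_a^2\Big)^{1/2}+8BH.$$
By (5), the first term is at most $\|h\|_{\mathcal I^Q(p)}+BH$. $\square$

**Lemma B.2.** Let $\theta'=\theta+\xi$ and $\eta=\Gamma_\theta(4\xi)$. For $(\vartheta_1,\vartheta_2)$ equal to $(\theta,\theta')$ or $(\theta',\theta)$, and for all $p$ and $h$,
$$r_{\vartheta_1}(p)\le2r_{\vartheta_2}(p)+\eta,\qquad \Gamma_{\vartheta_1}(h)\le\tfrac12\Gamma_{\vartheta_2}(2h)+\eta.$$

*Proof.* Let $p^*$ be an optimal policy for $\theta$, and let $F(x)=r_{\theta+x}(p^*)$. This function is convex and nonnegative, and $F(x)+F(-x)=\Gamma_\theta(x)$. By (1) and convexity,
$$\Gamma_{\theta'}(h)\le F(\xi+h)+F(\xi-h)\le\tfrac12\Gamma_\theta(2h)+\Gamma_\theta(2\xi).$$
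Identity (1) also gives $r_{\theta'}(p)\le2r_\theta(p)+\Gamma_\theta(\xi)$. Both inequalities hold with $\theta$ and $\theta'$ exchanged.

It remains to bound the error terms. By convexity, $\Gamma_\theta(\xi)\le\Gamma_\theta(2\xi)\le\eta/2$. The display with $h=2\xi$ then gives $\Gamma_{\theta'}(\xi)\le\Gamma_{\theta'}(2\xi)\le\eta$. $\square$

### B.2 Proof of Theorem 3.3

If $\ell<M$, then $n<1$, and so $\|\theta\|_A\le\sqrt2S$. Assume $\ell\ge M$, and write $g=g^Q$.

*Bias.* By Proposition 3.1(1) and Assumption 2.2, $\mathbb E\sum_ap_ag_aE_{j(a)}=0$. This holds exactly, although $g$ is computed under $Q$. Proposition 3.1(2), applied under $Q$, now gives
$$A(\mathbb E\zeta_t-\theta)=-\theta+n(\mathbb E_P-\mathbb E_Q)\sum_ap_ag_a\langle\theta,\phi_a\rangle.$$
For $\|h\|_A\le1$, let $F=\sum_ap_a\langle h,g_a\rangle\langle\theta,\phi_a\rangle$. Balance gives $|F|\le9S$. Jensen's inequality gives $\|F\|_{L^2(Q)}\le S\|h\|_{\mathcal I^Q(p)}\le S/\sqrt n$. By (5),
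$$\|\mathbb E\zeta_t-\theta\|_A\le S+nH\big(2S/\sqrt n+9SH\big)\le12S.$$

*Variance.* We have $\mathbb E_Q\sum_ap_a\|g_a\|^2_{A^{-1}}=\operatorname{tr}(A^{-1}\mathcal I^Q(p))\le\tilde d/n$. By (6) and balance, the same mean under $P$ is at most $164\tilde d/n$. Since $\mathbb E[y_t^2\mid c_t,z_t,a_t]\le9S^2$,
$$\mathbb E\|\zeta_t\|_A^2\le1476S^2n\tilde d.$$

Each block has at least $\ell/(2M)\ge n\tilde d$ elements. By Chebyshev's inequality, its mean is within $12S+77S<100S$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the block means have this property with probability at least $1-e^{-M/8}\ge1-T^{-2}$. On that event, the selected ball has radius at most $200S$ and contains one of these means. $\square$

## Appendix C. Regret Analysis

### C.1 Regret upper bound

**Proof of Theorem 4.1.** There are at most $\log_2(T+1)$ epochs, and $n_m\le T$ in each of them. Consider the event that
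$$n_mH^2(P,Q_m)\le1,\qquad \|\hat\theta_{m+1}-\theta\|_{A^{Q_m}_{n_m}(p_m)}\le300S\tag{7}$$
whenever these quantities are defined. The first bound holds for $m=1$ because $n_1\le1/2$. By Assumption 2.3, Theorem 3.3 and the choice of $L$, the event fails with probability $O(T^{-2}\log T)$. Its failure contributes $O(S)$ to the regret. We work on this event, so $\|\hat\theta_m\|\le301S$.

Put
$$\eta_m=\Gamma_\theta(4(\hat\theta_m-\theta)),\qquad \epsilon_m=\frac{S\tilde d}{n_m},\qquad n_m'=\frac{n_m}{(232\Lambda)^2},\qquad D^{(m)}=D_{n_m'}(\theta;2\Lambda).$$
In Steps 1 and 2 we drop the index $m$ from $n$, $n'$, $Q$ and $\hat\theta$.

*Step 1: the value of the program.* Let $p$ be any design, and let $\tilde p$ be given by Lemma 3.2 under $Q$. By that lemma, (6) and Lemma B.2,
$$r^Q_{\hat\theta}(\tilde p)\le2r_{\hat\theta}(p)+O(\epsilon_m)\le4r_\theta(p)+2\eta_m+O(\epsilon_m).$$
Suppose that $\|h\|_{A_n^Q(\tilde p)}\le\Lambda$. Since $\tilde p$ is balanced, Lemma B.1 applies with $B=9\Lambda$ and gives $\sqrt n\|h\|_{\mathcal I(\tilde p)}\le82\Lambda$. As $\tilde p\ge p/2$, we get $\sqrt n\|2h\|_{\mathcal I(p)}\le232\Lambda$. Thus $2h\in\mathcal E_{n'}(p;2\Lambda)$. By (6) and Lemma B.2,
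$$\Gamma^Q_{\hat\theta}(h)\le2\Gamma_{\hat\theta}(h)+O(\epsilon_m)\le\Gamma_\theta(2h)+2\eta_m+O(\epsilon_m).$$
The design $\tilde p$ is a candidate in Algorithm 1. Taking the infimum over $p$ yields
$$\Phi_m(p_m)\le4D^{(m)}+4\eta_m+O(\epsilon_m).\tag{8}$$

*Step 2: contraction.* Let $h=160(\hat\theta_{m+1}-\theta)$. By (7), $\|h\|_{A_n^Q(p_m)}\le\Lambda$. Convexity, Lemma B.2 and (6) give
$$20\,\eta_{m+1}\le\Gamma_\theta(h/2)\le\tfrac12\Gamma_{\hat\theta}(h)+\eta_m\le\Phi_m(p_m)+\eta_m+O(\epsilon_m).$$
With (8), this implies $\eta_{m+1}\le\eta_m/4+D^{(m)}+O(\epsilon_m)$. Multiply by $2^{m+1}$, sum over $m$ and use $\eta_1\le8S$. We obtain
$$\sum_m2^m\eta_m=O\Big(\sum_m2^m(D^{(m)}+\epsilon_m)\Big).\tag{9}$$

*Step 3: summation.* Lemma B.2 and (6) give $r_\theta(p_m)\le4\Phi_m(p_m)+\eta_m+O(\epsilon_m)$. By (8) and (9),
$$\sum_m2^mr_\theta(p_m)=O\Big(\sum_m2^m(D^{(m)}+\epsilon_m)\Big).$$
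Here $2^m\epsilon_m=LS\tilde d$, and
$$2^mD^{(m)}=L(232\Lambda)^2n_m'D^{(m)}=O\big(S^2L\,\mathcal R_T(\theta;10^5S)\big).$$
Summing over the $O(\log T)$ epochs proves the theorem. $\square$

### C.2 Regret lower bound

**Proof of Theorem 4.2.** Put $\chi=400$ for part 1 and $\chi=3600J^2$ for part 2. We prove that, for each $n\le T$,
$$nD_n(\theta;\omega)\le2\chi(9W+2S\tilde d).\tag{10}$$
For $n<\chi$ this follows from $D_n\le2S+2\omega$. Otherwise let $t=\lfloor n/\chi\rfloor\ge n/(2\chi)$.

*Step 1: a design built from the algorithm.* The *base instance* has parameter $\theta$, and its errors are independent of each other and of $(C,Z)$. They are standard normal in part 1 and standard logistic in part 2.

Given the history, the algorithm uses some policy in each round. Let $\hat p$ be the average of these random policies over the first $t$ rounds. In each instance under consideration, with parameter $\theta'$,
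$$t\,\mathbb E\,r_{\theta'}(\hat p)=Reg(t)\le W.\tag{11}$$
Let $\bar p$ be the mean of $\hat p$ in the base instance. Mix it with the uniform design, giving the latter weight $1/(2t)$, and apply Lemma 3.2. We obtain a $t$-balanced design $\tilde p\ge\bar p/4$ with
$$r_\theta(\tilde p)\le(W+2S\tilde d)/t.\tag{12}$$

Let $g$ be its dual function. Fix $h\in\mathcal E_n(\tilde p;\omega)$ and put
$$s_a=\langle h,g_a\rangle,\qquad \delta_a=\langle h,\phi_a\rangle,\qquad b_{j(a)}=s_a-\delta_a.$$
Then $\mathbb E[b_j\mid Z]=0$ and $\mathbb E\sum_a\bar p_as_a^2\le4/n$. By balance,
$$|b_j|\le10\|h\|_{A_t(\tilde p)}\le10(\omega+\chi^{-1/2}).$$
This is at most $1$ in part 1 and at most $1/(2J)$ in part 2.

We next construct an instance with parameter $\theta+h$. Let $\mathrm{kl}_a(c,z)$ be the divergence of the base reward law from the new one, given $(c,z,a)$. By the chain rule, the divergence between the laws of the first $t$ rounds is $\mathrm{KL}=t\,\mathbb E\sum_a\bar p_a\mathrm{kl}_a$.

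*Step 2: the alternative in part 1.* Add $b_j(C,Z)$ to the $j$th base error. Assumption 2.2 holds, and the mean reward of arm $a$ moves by $\delta_a+b_{j(a)}=s_a$. Hence $\mathrm{kl}_a=s_a^2/2$ and $\mathrm{KL}\le2/\chi$.

*Step 3: the alternative in part 2.* Let $\varphi$ be the logistic density. It satisfies
$$-\varphi'(x)/\varphi(x)=\tanh(x/2),\qquad |\varphi''|\le\varphi,\qquad \varphi(x+u)\le e^{|u|}\varphi(x).$$
Given $(C,Z)$, let $E$ have the density
$$\prod_j\varphi(e_j)\,\Big(1+\sum_jb_j(C,Z)\tanh(e_j/2)\Big).$$
This is a density because $\sum_j|b_j|\le1/2$. Its conditional mean given $Z$ is $\prod_j\varphi(e_j)$, so $E$ is centered and independent of $Z$. Given $(C,Z)$, the error $E_j$ has density $\varphi-b_j\varphi'$ and second moment $\pi^2/3<4$.

Fix $(c,z,a)$ and drop the indices. The density of $y-\langle\theta,\phi_a\rangle$ is $q(x)=\varphi(x-\delta)-b\varphi'(x-\delta)$. Since $|\delta|\le1/40$ and $|b|\le1/2$, we have $q\ge0.48\varphi$. Taylor's theorem and $b=s-\delta$ give
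$$|q/\varphi-1|\le|s|+e^{|\delta|}\big(\delta^2/2+|b\delta|\big)\le2(|s|+\delta^2).$$
Therefore $\mathrm{kl}\le\int(q-\varphi)^2/q\le17(s^2+\delta^4)$. As $\delta^4\le\omega^4\le1/n$, we obtain $\mathrm{KL}\le85/\chi$.

*Step 4: conclusion.* In both parts, Pinsker's inequality bounds the total variation distance from the base instance by $1/8$. The same construction applies to $-h$.

By (11) and Markov's inequality, each of the two events $\{r_{\theta\pm h}(\hat p)\le4W/t\}$ has probability at least $3/4$ in its own instance. Each therefore has probability at least $5/8$ in the base instance, so the two events intersect. Identity (1) gives $\Gamma_\theta(h)\le8W/t$.

This holds for every $h\in\mathcal E_n(\tilde p;\omega)$. Adding (12) gives $D_n(\theta;\omega)\le(9W+2S\tilde d)/t$, which implies (10). $\square$

### C.3 Proof of Corollary 4.3

For $k\ge1$, homogeneity gives $D_n(k\theta;k\omega)=kD_{k^2n}(\theta;\omega)\le kD_n(\theta;\omega)$. With $k=2\cdot10^6$, this shows that $\mathcal R_T(\theta;10^5)\le k\mathcal R_T^*$ whenever $\|\theta\|\le1$. Part 1 follows from Theorems 4.1 and 4.2 with $S=1$ and $N=0$.

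For part 2, let $\epsilon=1/(n\lambda\omega^2)$. If $\epsilon\le1/2$, then for each design $p$ the mixture $p'=(1-\epsilon)p+\epsilon\,\mathrm{unif}$ satisfies $\mathcal E_n(p';\infty)\subseteq\mathcal E_{n/2}(p;\omega)$. Hence $D_n(\theta;\infty)\le D_{n/2}(\theta;\omega)+2S\epsilon$. If $\epsilon>1/2$, the uniform design gives
$$nD_n(\theta;\infty)\le2Sn+2\sqrt{n/\lambda}\le7S/(\lambda\omega^2).\qquad\square$$

## Appendix D. Explicit Rates

### D.1 Proof of Proposition 5.1

*Part 1.* We use inverse gap weighting, as in [20]. Fix $k>0$ and an optimal arm $a^*(c)$. Let $p_a=1/(2K+k\Delta_a)$ for $a\ne a^*$, and give $a^*$ the remaining mass, which is at least $1/2$. Then $r_\theta(p)\le K/k$.

For $h\in\mathcal E_n(p;\infty)$, put $x_a=\langle h,\phi_a-\phi_{a^*}\rangle$. The variance of $x_a$ under $p$ is at least $p_{a^*}\sum_ap_ax_a^2$. Thus Proposition 3.1(3) gives $\mathbb E\sum_ap_ax_a^2\le2/n$. Since $|x_a|\le kp_ax_a^2/4+2K/k+\Delta_a$ for every arm,
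$$\Gamma_\theta(h)\le2\,\mathbb E\max_a(|x_a|-\Delta_a)\le k/n+4K/k.$$
The choice $k=\sqrt{5Kn}$ gives $D_n\le5\sqrt{K/n}$.

*Part 2.* For $n\ge1$, mix an optimal policy with the uniform design, giving the latter weight $\epsilon=n^{-\sigma/(2+\sigma)}$. Then $D_n\le2S\epsilon+O((n\epsilon\lambda)^{-\sigma/2})=O(\epsilon)$. For $n<1$, the uniform design gives $nD_n=O(1)$.

*Part 3.* By (2), every design satisfies $\|h\|^2_{\mathcal I(p)}\le r_\theta(p)/\delta^3$. If $r_\theta(p)\le T^{-\sigma/(2+\sigma)}$, then $th\in\mathcal E_T(p;T^{-1/4})$ for $t=\delta^{3/2}T^{-1/(2+\sigma)}$. So for every design, one of the two terms in the definition of $D_T$ is $\Omega(T^{-\sigma/(2+\sigma)})$. $\square$

### D.2 Gaussian first stages

Put $\psi=(1,C)$. The feature $\phi_a$ has $\psi$ in block $a$ and zeros elsewhere. By Proposition 3.1(3), $\mathcal I(p)$ is block diagonal, with blocks
$$\mathcal I_a(p)=\mathbb E\,w_a(Z)\,(1,\Pi Z)^{\otimes2}.$$

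**Lemma D.1.** Let $a$ be active, $R\ge1$ and $x=e^{-R^2/2}$.

1. Every design satisfies $\mathbb E\,w_a\le e^{O(R)}\big(x+x^{-2\kappa_a}r_\theta(p)\big)$.
2. There is a policy $q^a$ with $r_\theta(q^a)\le e^{O(R)}x^{1+2\kappa_a}$ such that every design $p\ge q^a/(2K)$ satisfies $\mathcal I_a(p)\succeq e^{-O(R)}x\,\mathrm{Id}$.

*Proof.* Let $\beta_b\ne\beta_a$. Given $z$, the variable $(f(C,a)-f(C,b))/\|\beta_a-\beta_b\|_{\Sigma_U}$ is normal with variance one and mean
$$m_b(z)=\frac{(\beta_a-\beta_b)^\top\Pi z}{\|\beta_a-\beta_b\|_{\Sigma_U}}+O(1).$$

If $\|z\|\le R$, then some $b$ has $m_b(z)\le R\sqrt{\kappa_a}+O(1)$. The Gaussian tail bound gives $\mathbb P(\Delta_a\ge1\mid z)\ge e^{-O(R)}x^{\kappa_a}$. Apply (2) with $\delta=1$ on this ball. Outside the ball, use $w_a\le1$ and $\mathbb P(\|Z\|>R)\le e^{O(R)}x$. This proves part 1.

For part 2, let $u$ be a maximizer in the definition of $\kappa_a$ if $\kappa_a>0$. It has norm one by homogeneity. If $\kappa_a=0$, let $u$ be any unit vector. Let $\mathcal B$ be the ball of radius one around $Ru$. The density of $Z$ on $\mathcal B$ lies between $e^{-O(R)}x$ and $e^{O(R)}x$. We claim that
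$$\mathbb P(\Delta_a>0\mid z)+\mathbb E[\Delta_a\mid z]\le e^{O(R)}x^{\kappa_a}\qquad\text{for }z\in\mathcal B.\tag{13}$$
For $\kappa_a=0$, the left side is $O(R)$. For $\kappa_a>0$, we have $m_b(z)\ge R\sqrt{\kappa_a}-O(1)$ for all $b$ with $\beta_b\ne\beta_a$. No arm with slope $\beta_a$ beats the active arm $a$. A sum of Gaussian tail bounds over $b$ therefore gives (13).

When $z\in\mathcal B$, let $q^a$ play $a$ with probability $1$ if $\Delta_a(c)=0$, and with probability $x^{\kappa_a}$ otherwise. All remaining probability, including that for $z\notin\mathcal B$, goes to an optimal arm. By (13),
$$r_\theta(q^a)=x^{\kappa_a}\mathbb E[\Delta_a\mathbf 1\{Z\in\mathcal B\}]\le e^{O(R)}x^{1+2\kappa_a}.$$
If $p\ge q^a/(2K)$ and $z\in\mathcal B$, then
$$1/w_a(z)\le2K\big(1+x^{-\kappa_a}\mathbb P(\Delta_a>0\mid z)\big)\le e^{O(R)}.$$
Finally, the average of $(v_0+v^\top z)^2$ over $\mathcal B$ is
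$$(v_0+Rv^\top u)^2+\Omega(\|v\|^2)=\Omega\big((v_0^2+\|v\|^2)/R^2\big).$$
Since $\Pi^\top$ is injective, the bound on $\mathcal I_a(p)$ follows. $\square$

**Proof of Theorem 5.2.** Throughout, $T$ is large.

*Step 1: truncation.* Let $B=\log T$. Replace $\phi_a$ by $\phi_a\mathbf 1\{\|\psi\|\le B\}$, keeping the law of $(C,Z,E)$. Assumption 2.2 is unaffected. The two bandit problems coincide outside an event whose probability is smaller than every power of $1/T$. By Cauchy–Schwarz, the regrets of any algorithm in the two problems differ by $o(1)$.

Uniformly in $p$, truncation changes $r_\theta(p)$ and each block $\mathcal I_a(p)$ by $O(T^{-10})$, because $w_a\le1$. These errors are negligible in the uses of Lemma D.1 below.

Dividing the features by $B$ and multiplying the parameter by $B$ gives Assumption 2.1. We run Algorithm 1 with $S=N=\log^2T$, and we have $\tilde d=O(1)$. The calculations below use the original coordinates, in which a radius $\omega$ corresponds to $\omega/B$.

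*Step 2: curvature.* Let $G_a=f(C,a)-\max_{b\ne a}f(C,b)$. Let $h^{(a)}$ agree with $h$ in block $a$ and vanish elsewhere. The identity $(G+s)_++(G-s)_+-2G_+=(|s|-|G|)_+$ gives
$$\Gamma_\theta(h^{(a)})=\mathbb E\big[(|h_a^\top\psi|-|G_a|)_+\mathbf 1\{\|\psi\|\le B\}\big].\tag{14}$$

If $a$ is active and not tied, then each $f(C,a)-f(C,b)$ is a nondegenerate normal variable or a nonzero constant. Hence $\mathbb P(|G_a|\le s)=O(s)$. It follows that (14) is $O((B\|h_a\|)^{\sigma_a})$ for every active arm, the tied case being immediate.

If $a$ is not active, then $-G_a$ is an everywhere positive maximum of finitely many affine functions. It is therefore bounded away from zero, and (14) vanishes when $B\|h_a\|$ is small. By convexity, $\Gamma_\theta(h)\le K^{-1}\sum_a\Gamma_\theta(Kh^{(a)})$. So, provided $B\|h_a\|=o(1)$ for the inactive arms,
$$\Gamma_\theta(h)\le T^{o(1)}\sum_{a\text{ active}}\|h_a\|^{\sigma_a}.\tag{15}$$

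Conversely, let $h$ raise the intercept of an active arm $a$ by a small $t>0$. We claim that
$$\Gamma_\theta(h)=\Omega(t^{\sigma_a}).\tag{16}$$
If $a$ is tied, then $G_a=0$ on an open set, and (16) follows from (14). Otherwise $G_a$ is Lipschitz and takes both signs. Join a small ball on which $G_a>0$ to a translate on which $G_a<0$ by parallel segments. Each segment spends length $\Omega(t)$ in $\{|G_a|\le t/2\}$. By Fubini's theorem, this set has probability $\Omega(t)$ within a fixed bounded region, and (14) again gives (16).

*Step 3: upper bound.* For $n\le2B^3$, the bound $D_n\le2S+2\omega$ shows that $nD_n=T^{o(1)}$ at all radii $\omega=O(S)$. For $2B^3<n\le T$ and each active arm, put
$$x_a=n^{-\sigma_a/(2+\sigma_a+4\kappa_a)}.$$
This choice satisfies
$$x_a^{1+2\kappa_a}=(nx_a)^{-\sigma_a/2}=n^{\gamma_a-1},\qquad x_a\ge n^{-1/2}.\tag{17}$$
The corresponding $R$ in Lemma D.1 is at least $1$ and is $O(\sqrt{\log T})$, so $e^{O(R)}=T^{o(1)}$.

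Let $p$ put weight $B^3/n$ on the uniform design and divide the rest equally among the policies $q^a$. Let $h\in\mathcal E_n(p;\infty)$. For active arms, Lemma D.1(2) gives $\|h_a\|^2\le T^{o(1)}/(nx_a)$. For the other arms, the uniform component gives $\|h_a\|^2=O(B^{-3})$. By (15), (17) and the bound on $r_\theta(q^a)$, we get $D_n(\theta;\infty)\le T^{o(1)}n^{\gamma-1}$. Hence $\mathcal R_T(\theta;\omega)\le T^{\gamma+o(1)}$ for $\omega=O(S)$.

For the parameter $\theta'$ of any member of $\mathcal N_T$, Lemma B.2 gives
$$D_n(\theta';\omega)\le2D_{n/4}(\theta;2\omega)+2\Gamma_\theta(4(\theta'-\theta)).$$
The last term is at most $T^{\gamma-1+o(1)}$ by (15). Theorem 4.1 now proves part 1.

*Step 4: lower bound.* Choose an active arm with $\gamma_a=\gamma$. Tied arms have $\gamma_a>1/2$ and the others have $\gamma_a\le1/2$, so $\sigma_a=\sigma$. Take $n=T$ in (17) and set
$$\omega=(Tx_a)^{-1/2}=T^{-(1-\gamma)/\sigma}\le T^{-1/4}.$$

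Consider any design $p$ with $r_\theta(p)\le T^{\gamma-1}$. Lemma D.1(1) and (17) give $\mathbb E\,w_a\le T^{o(1)}x_a$. A shift of the intercept of $a$ by $t$ has squared $\mathcal I(p)$-norm at most $t^2\,\mathbb E\,w_a$. It therefore lies in $\mathcal E_T(p;\omega)$ for some $t=\omega T^{-o(1)}$ that does not depend on $p$. By (16), its value of $\Gamma_\theta$ is at least $T^{\gamma-1-o(1)}$.

Every other design has $r_\theta(p)>T^{\gamma-1}$. Thus $TD_T(\theta;\omega)\ge T^{\gamma-o(1)}$. Theorem 4.2(2) proves part 2, since $S\tilde d=T^{o(1)}$ and $\gamma>0$. $\square$

**Proof of Corollary 5.3.** Here $\Pi=\rho$ and $\Sigma_U=1-\rho^2$. An active arm with the largest or the smallest slope has $\kappa_a=\rho^2/(1-\rho^2)$. An active arm with an intermediate slope has $\kappa_a=0$. Substitution gives the three exponents.

In part 1, both arms are active and untied throughout the parameter set. The constants in Lemma D.1 and (15) depend only on $\rho$, an upper bound on $\|\theta\|$ and a lower bound on $|\beta_1-\beta_2|$. The upper bound is therefore uniform over the set. The lower bound follows from Theorem 5.2 at any interior point. $\square$
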